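# The iteration complexity of a mixed-integer level bundle method is a tower of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the extended level bundle method for convex mixed-integer nonlinear programming, with the Euclidean norm as stability function and the current iterate as stability center. Let $\kappa$ be the usual ratio of Lipschitz constant times radius to tolerance, and let $m$ be the number of integer assignments. Without integer variables, each cycle of the method takes $O(\kappa^2)$ iterations in every dimension. We show that a dimension-free bound survives for every $m$. It is polynomial in $\kappa$ for $m\le2$, and in general it is a tower of exponentials of height $O(\kappa)$, topped by a polynomial in $m$ and $\kappa$. The tower is unavoidable: with 62 binary variables, the number of oracle calls can be a tower of height $\Omega(\kappa)$. By contrast, a cycle takes $O(m\kappa^2)$ iterations if its stability center is kept fixed.

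**Keywords** Mixed-integer programming · Level bundle method · Iteration complexity · Projections

## 1 Introduction

When the functions in an optimization model are expensive to evaluate, an algorithm is judged mainly by its number of oracle calls. We examine this number for problems
$$f_{\min}:=\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le 0,\tag{1}$$
where $f,c:\mathbb R^n\to\mathbb R$ are convex, $X=P\cap(\mathbb Z^p\times\mathbb R^{n-p})$, and $P$ is compact and convex. We assume that (1) is feasible.

For $p=0$, the level method of Lemaréchal, Nemirovskii and Nesterov [12] repeatedly projects the current iterate onto a level set of a cutting-plane model. Its complexity does not depend on $n$, because within a cycle every projection brings the iterate closer to all points that are still admissible. Variants that project a fixed center have similar guarantees [4,9].

De Oliveira [13] carried these methods over to (1), under the name *extended level bundle methods* (ELBM). He offers several rules for the stability center, among them the *current iterate* rule of [12] and an *incumbent iterate* rule, and proves convergence for all of them by compactness. He points out that he has no counterpart of the classical bound on the length of a cycle [13, §3]. Made quantitative, his argument gives a bound exponential in $n$. Convergence results are also available for stabilized Benders decomposition [15] and regularized outer approximation [5,11]. The oracle complexity of the problem class is studied in [1], with bounds that grow with the dimension.

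The difficulty is that a projection onto a mixed-integer set can move the iterate away from admissible points. We ask what this costs. *If the number $m$ of integer assignments is fixed, does the current iterate rule still have a complexity independent of the number of continuous variables, and if so, what is it?*

Write $\mathrm{tow}_0(a)=a$ and $\mathrm{tow}_{i+1}(a)=2^{\mathrm{tow}_i(a)}$. For the Euclidean norm, and with $\kappa$ as in (2) below, the worst-case length of a cycle over all dimensions obeys the following bounds.

| Stability center | Assignments | Length of a cycle |
|---|---|---|
| fixed during the cycle | any $m$ | $O(m\kappa^2)$ (Proposition 1) |
| current iterate | $m\le 2$ | $O(\kappa^6)$ (Theorem 1) |
| current iterate | any $m$ | $\le\mathrm{tow}_{\lceil\kappa\rceil+1}\big((m+32\kappa)^4\big)$ (Theorem 2) |
| current iterate | $m=2^{62}$, $\kappa\ge64$ | $\ge\mathrm{tow}_{\lfloor\kappa/64\rfloor}(1)$ (Theorem 3) |

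The first line is the classical argument, applied to each assignment separately. To our knowledge the other three are new. They show that two center rules with the same order of complexity in continuous optimization are separated by a tower of exponentials once a fixed number of binary variables is present.

Several tools are borrowed. Theorem 1 uses closest pairs of two convex sets, as in the analysis of alternating projections [6]. Theorem 2 uses an energy increment over rapidly growing scales, an idea from Szemerédi's regularity lemma, for which Gowers [7] showed that towers are necessary. Theorem 3 uses the highly nonrepetitive words of Beck [3]. It also exploits the fact that projections can turn a vector slowly at little cost, which underlies the divergent products of projections in [10].

Section 2 recalls the algorithm and extracts two inequalities satisfied by its iterates. Section 3 derives the upper bounds from them, Section 4 constructs the hard instances, and Section 5 lists what remains open.

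## 2 General considerations and algorithm

Norms are Euclidean and logarithms are binary. A *fiber* is a nonempty subset of $X$ obtained by fixing all integer variables. Fibers are convex, and $m$ denotes their number.

At $x^k\in X$ the oracle returns $f(x^k)$, $c(x^k)$, and subgradients $g_f^k$ and $g_c^k$ of norm at most $\Lambda$. The following is Algorithm 1 of [13] with the Euclidean stability function.

**Algorithm 1 (ELBM)**

- **Step 0.** The input is $\gamma\in(0,1)$, a tolerance $\delta>0$, a point $x^0\in X$ and a bound $f_{\rm low}\le f_{\min}$. Query $x^0$, put $k=0$ and $\mathcal B=\{0\}$, and open a cycle.
- **Step 1.** Compute $\mathtt O_k=\min_{j\le k}\max\{f(x^j)-f_{\rm low},\,c(x^j)\}$. Stop if $\mathtt O_k\le\delta$.
- **Step 2.** If $\mathtt O_k$ is at most $1-\gamma$ times its value at the start of the cycle, open a new cycle. In that case indices other than $k$ may be deleted from $\mathcal B$.
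- **Step 3.** Let $\mathbb X^k$ consist of the points $x\in X$ such that, for all $j\in\mathcal B$,
$$f(x^j)+\langle g_f^j,x-x^j\rangle\le f_{\rm low}+\gamma\mathtt O_k,\qquad c(x^j)+\langle g_c^j,x-x^j\rangle\le0.$$
If $\mathbb X^k=\emptyset$, add $\gamma\mathtt O_k$ to $f_{\rm low}$, open a new cycle and return to Step 1.
- **Step 4.** Let $x^{k+1}$ be a point of $\mathbb X^k$ nearest to the center $\hat x^k$. Query it, add $k+1$ to $\mathcal B$, increase $k$ and return to Step 1.

The current iterate rule is $\hat x^k=x^k$. The *length* of a cycle is the number of times it executes Step 4. If $X$ lies in a ball of radius $R$, we put
$$\kappa:=\max\Big\{1,\ \frac{\Lambda R}{(1-\gamma)\delta}\Big\},\qquad \varepsilon:=1/\kappa.\tag{2}$$

**Remark 1** Step 3 raises $f_{\rm low}$ by more than $\gamma\delta$ and keeps it at most $f_{\min}$. Step 2 opens a cycle only after a reduction by the factor $1-\gamma$. If $\mathtt O_0>\delta$, the number of cycles is therefore at most
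$$1+\frac{f_{\min}-f^0_{\rm low}}{\gamma\delta}+\frac{\log(\mathtt O_0/\delta)}{\log(1/(1-\gamma))},$$
where $f^0_{\rm low}$ is the initial lower bound. Hence a bound on the length of a cycle also bounds the whole run. □

### 2.1 Iterates of a cycle

Consider a cycle of length $N$. Renumber its iterates as $x_0,\dots,x_N$, and translate and scale them so that the ball of radius $R$ becomes the unit ball. Let $\chi_k$ be the fiber of the $k$-th iterate.

**Lemma 1** *There are vectors $g_k$ with $\|g_k\|\le1$ such that*
$$\langle g_k,x_k-x_j\rangle\ge\varepsilon\qquad(0\le k<j\le N).\tag{3}$$
*Under the current iterate rule, also*
$$\langle x_{k-1}-x_k,\ x_k-x_j\rangle\ge0\qquad(1\le k\le j\le N,\ \chi_j=\chi_k).\tag{4}$$

*Proof* Within a cycle, $f_{\rm low}$ is constant, $\mathtt O_k$ does not increase and $\mathcal B$ grows. So the level sets are nested. For $j>k$, the $j$-th iterate therefore satisfies both cuts generated at the $k$-th. The $k$-th iterate violates one of these cuts by at least $(1-\gamma)\mathtt O_k>(1-\gamma)\delta$. Dividing the corresponding subgradient by $\Lambda$ gives (3).

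Next, $x_k$ is the projection of $x_{k-1}$ onto the intersection of a level set with the fiber $\chi_k$. This intersection is convex and contains $x_j$, which gives (4). □

In particular, any two iterates of a cycle are at distance at least $\varepsilon$.

**Proposition 1** *If the center is one and the same point of $X$ from the second iteration of a cycle on, then $N\le1+m(1+4\kappa^2)$.*

*Proof* Let $\hat x$ be the rescaled center. If $2\le k<j$ and $\chi_k=\chi_j$, the projection inequality gives $\|x_j-\hat x\|^2\ge\|x_k-\hat x\|^2+\varepsilon^2$. These squared distances lie in $[0,4]$. □

Proposition 1 covers the incumbent iterate rule of [13], which moves the center only when the test in Step 2 succeeds. From now on we consider the current iterate rule.

## 3 Upper bounds for the current iterate rule

This section uses only (3) and (4), together with the identity
$$\|e'-e\|^2=\|e'\|^2-\|e\|^2-2\langle e'-e,e\rangle.\tag{5}$$

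### 3.1 One binary variable

**Theorem 1** *If $m\le2$, every cycle of Algorithm 1 with the current iterate rule has length at most $1.5\cdot10^5\,\kappa^6$.*

*Proof* If $x_s,\dots,x_N$ lie in one fiber, (4) gives $\|x_k-x_N\|^2\le\|x_{k-1}-x_N\|^2-\varepsilon^2$ for $k>s$. Thus $N-s\le4\kappa^2$. We may therefore assume that both fibers occur. Let $k^*$ be the last index such that both occur among $x_{k^*},\dots,x_N$. Then $N\le k^*+1+4\kappa^2$.

For $k\le k^*$ and $i=1,2$, let $C_k^i=\mathrm{conv}\{x_j:j\ge k,\ \chi_j=i\}$, and let $D_k=\mathrm{dist}(C^1_k,C^2_k)^2$. The sequence $D_k$ is nondecreasing and lies in $[0,4]$. Put $T=2\lceil17\kappa^2\rceil$ and $\xi=\varepsilon^2/32$. We claim that
$$D_{s+T}-D_s>\xi^2\qquad\text{whenever } s+T\le k^*.$$

Suppose this fails for some $s$. Let $a^1,a^2$ be a closest pair of $C^1_{s+T}$ and $C^2_{s+T}$, and put $e_k=x_k-a^{\chi_k}$ for $s\le k\le s+T$. Write $i=\chi_k$, and let $i'$ be the other fiber. Since $a^i+\frac\xi2e_k\in C^i_s$ and $a^{i'}\in C_s^{i'}$,
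$$D_{s+T}-\xi^2\le\big\|a^{i'}-a^i-\tfrac\xi2e_k\big\|^2\le D_{s+T}-\xi\langle a^{i'}-a^i,e_k\rangle+\xi^2 .$$
Hence $\langle a^{i'}-a^i,e_k\rangle\le2\xi$.

For $k>s$, a convex combination of the inequalities (4) gives $\langle x_{k-1}-x_k,e_k\rangle\ge0$. The vector $x_{k-1}-x_k$ equals $e_{k-1}-e_k$ plus either $0$ or $a^{i'}-a^i$. So $\langle e_{k-1}-e_k,e_k\rangle\ge-2\xi$, and summing (5) yields
$$\sum_{k=s+1}^{s+T}\|e_k-e_{k-1}\|^2\le4+\varepsilon^2T/8.$$

Among any three consecutive iterates, two share a fiber, and their vectors $e_k$ are at distance at least $\varepsilon$. Each pair of consecutive terms in the sum thus contributes at least $\varepsilon^2/2$, and the sum is at least $\varepsilon^2T/4$. This forces $T\le32\kappa^2$, a contradiction.

The claim gives $k^*\le(4/\xi^2+1)T\le(4096\kappa^4+1)\,36\kappa^2$, and the bound follows. □

### 3.2 Any number of assignments

With more fibers, a closest pair no longer supplies reference points. Instead we compare $x_k$ with an average of iterates around which the method visits the same sequence of fibers. The difference turns out to vary slowly with $k$.

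For sequences $u=(u_1,\dots,u_N)$ and $v=(v_1,\dots,v_N)$ of vectors, put $\langle u,v\rangle_N=\frac1N\sum_k\langle u_k,v_k\rangle$, with associated norm $\|\cdot\|_N$. We regard $x=(x_k)$ and $g=(g_k)$ as such sequences, taking $g_N=0$. Both have norm at most 1. If $W$ divides $N$, the *$W$-blocks* are the consecutive intervals of length $W$ that partition $\{1,\dots,N\}$.

**Lemma 2** *Let $L\ge2$ be an integer, and suppose that $W=m^LL^{L^2+2}$ divides $N$. There is an orthogonal projection $Q$ on the space of sequences that fixes every sequence constant on $W$-blocks, and for which $e=x-Qx$ satisfies*
$$\langle g,e\rangle_N\ge\varepsilon-\frac8L,\qquad \frac1N\sum_{k=2}^N\|e_k-e_{k-1}\|^2\le\frac{64}L.\tag{6}$$

*Proof* *Construction of $Q$.* Call the $L$-blocks *segments*. The *type* of a segment is its list of $L$ fibers. In each $W$-block, list the segments of each type chronologically, and split the list into consecutive *packs* of $M=L^{L^2}$ segments. Fewer than $M$ segments of each type are left over. Thus at most a fraction $m^LML/W=1/L$ of the indices are leftover.

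Taking the same position in every segment of a pack gives a *thread* $k_1<\dots<k_M$ of indices with a common fiber. For $0\le i\le L^2$, split each thread into consecutive *$i$-groups* of size $L^i$. Let $Q_i$ replace each entry of a sequence by its mean over its $i$-group, leaving leftover entries unchanged.

The $Q_i$ are orthogonal projections with decreasing ranges, so $\sum_{i<L^2}\|Q_ix-Q_{i+1}x\|_N^2\le1$. Choose $i$ with $\|Q_ix-Q_{i+1}x\|_N\le1/L$, and set $Q=Q_i$. Every group lies inside a $W$-block, so $Q$ fixes the required sequences.

*Comparison with later iterates.* Each $(i+1)$-group consists of $L$ $i$-groups. Let $\pi$ be a permutation of the indices that maps each of these $i$-groups onto the next, maps the last onto the first, and fixes leftover indices. Put $w_k=(Qx)_{\pi(k)}$. Since $Q_{i+1}x$ is invariant under $\pi$, we have $\|w-Qx\|_N\le2/L$. For all but a fraction $2/L$ of the indices $k$, the vector $w_k$ is a mean of points $x_j$ with $j>k$ and $\chi_j=\chi_k$.

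Suppose now that $v$ is a sequence with $\|v_k\|\le V$, and that for some $\alpha\in[0,V]$ we have $\langle v_k,x_k-x_j\rangle\ge\alpha$ whenever $j>k$ and $\chi_j=\chi_k$. Then
$$\langle v,e\rangle_N=\langle v,x-w\rangle_N+\langle v,w-Qx\rangle_N\ge\alpha-\frac2L(\alpha+2V)-\frac{2V}L\ge\alpha-\frac{8V}L.\tag{7}$$
By (3), the choice $v=g$ gives the first inequality in (6).

*Slow variation.* Put $v_k=0$ if $k$ is the first index of a segment, and $v_k=x_{k-1}-x_k$ otherwise. By (4), inequality (7) applies with $V=2$ and $\alpha=0$.

If $k$ is not a first index, either $k$ and $k-1$ are both leftover, or the group of $k-1$ is the group of $k$ shifted by one. Hence $(v-Qv)_k=e_{k-1}-e_k$. At first indices, $v-Qv$ vanishes. Since $e$ is orthogonal to $Qv$,
$$\frac1N\sum_{k\text{ not first}}\langle e_{k-1}-e_k,e_k\rangle=\langle v,e\rangle_N\ge-\frac{16}L.$$
Sum (5) along each segment and use $\|e_k\|\le2$. The indices that are not first then contribute at most $4/L+32/L$ to the second expression in (6). The first indices contribute at most $16/L$. □

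**Theorem 2** *For every $m$ and $n$, every cycle of Algorithm 1 with the current iterate rule has length at most $\mathrm{tow}_{\lceil\kappa\rceil+1}\big((m+32\kappa)^4\big)$.*

*Proof* Put $h=\lceil\kappa\rceil+1\le3\kappa$, and define
$$L_1=\max\{m,\lceil32\kappa\rceil\},\qquad W_r=m^{L_r}L_r^{L_r^2+2},\qquad L_{r+1}=W_r^4 .$$
We show that $N<W_h$. Otherwise, truncate the sequence of iterates so that $N=W_h$. Each of $W_1,\dots,W_h$ divides $N$, so Lemma 2 provides projections $Q^r$ and residuals $e^r=x-Q^rx$ for $r=1,\dots,h$.

These residuals are nearly orthogonal. Let $r<s$, and let $\bar e$ be obtained by freezing $e^s$ at the first index of each $W_r$-block. By the Cauchy–Schwarz inequality and (6),
$$\|e^s-\bar e\|_N^2\le W_r^2\cdot\frac{64}{L_s}\le\frac{64}{W_r^2}.$$
Since $Q^r\bar e=\bar e$, we have $\langle e^r,\bar e\rangle_N=0$. Also $\|e^r\|_N\le1$. Therefore $|\langle e^r,e^s\rangle_N|\le8/W_1$.

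Let $E=\sum_re^r$ and $\theta=8h^2/W_1$. From $W_1\ge(32\kappa)^3$ we get $\theta<\varepsilon/2$. Using $\|e^r\|_N^2=\langle e^r,x\rangle_N$,
$$\|E\|_N^2\le\langle E,x\rangle_N+\theta\le\|E\|_N+\theta,$$
and hence $\|E\|_N\le1+\theta<1+\varepsilon/2$. On the other hand, (6) gives
$$\|E\|_N\ge\langle g,E\rangle_N\ge h\varepsilon-\frac{16}{L_1}\ge1+\frac\varepsilon2.$$
This contradiction proves $N<W_h$.

Finally, $m\le L_r$ and $L_r\ge32$ imply
$$\log L_{r+1}^4\le16(L_r^2+L_r+2)\log L_r\le L_r^4.$$
Thus $W_h\le L_{h+1}^4\le\mathrm{tow}_h(L_1^4)$, and $L_1\le m+32\kappa$. □

## 4 Instances requiring a tower of iterations

We let the continuous variables store the recent history of the binary ones, in layers with longer and longer memories. Each layer keeps iterates apart over a certain range of time differences, and the ranges grow exponentially every two layers. Taken alone, a layer may violate (4) slightly. Whenever it does, a layer with a shorter memory satisfies (4) with enough slack to compensate.

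### 4.1 Nonrepetitive words and fading memories

The first lemma is an explicit version of Beck's theorem [3]. We prove it by a counting argument in the style of Rosenfeld [14]. A *factor* of a word is a string of consecutive letters.

**Lemma 3** *There are arbitrarily long binary words in which, for every $\lambda\ge1024$, two occurrences of the same factor of length $\lambda$ are more than $2^{1+\lambda/2}$ positions apart.*

*Proof* Let $c_T$ count such words of length $T$, with $c_0=1$. We prove $c_{T+1}\ge\frac32c_T$ by induction.

Suppose that appending a letter to an admissible word of length $T$ makes it inadmissible. The new word then ends with a factor of some length $\lambda\ge1024$ that also occurs $d\le2^{1+\lambda/2}$ positions earlier. It is determined by $\lambda$, $d$ and its first $T+1-\lambda$ letters. By induction, $c_{T+1-\lambda}\le(2/3)^{\lambda-1}c_T$. Hence
$$c_{T+1}\ge c_T\Big(2-3\sum_{\lambda\ge1024}(2\sqrt2/3)^\lambda\Big)\ge\tfrac32c_T.\qquad\square$$

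Next let $\ell\ge1024$, and let $(\omega_k)$ be a sequence of symbols in which any $\ell+1$ consecutive terms are distinct. Let $\mathbf e(\omega)$ be the coordinate vector indexed by the symbol $\omega$. Put $a_i=1+2+\dots+(\ell-i)$ for $0\le i<\ell$, and $a_\ell=0$. The *memory vectors* of length $\ell$ are
$$w_k=\sum_{i=0}^{\ell-1}a_i\,\mathbf e(\omega_{k-i}).$$
They all have the same squared norm $S$, and $\ell^5/20\le S\le\ell^5$. Since the weights are distinct, $w_k$ determines $\omega_k,\dots,\omega_{k-\ell+1}$.

**Lemma 4** *Let $\sigma_k=w_k-w_{k+1}$. Then $\|\sigma_k\|^2\le10S/\ell$, and the following hold.*

*(a) If $w_j\ne w_k$, then $\langle\sigma_k,w_k-w_j\rangle\ge1$.*

*(b) If $\omega_j=\omega_{k+1}$ and $w_j\ne w_{k+1}$, then $\langle\sigma_k,w_{k+1}-w_j\rangle\ge1$.*

*(c) For all $j$, $\langle\sigma_k,w_{k+1}-w_j\rangle\ge-\|\sigma_k\|^2$.*

*Proof* We have $\sigma_k=\sum_{i<\ell}(\ell-i)\,\mathbf e(\omega_{k-i})-a_0\,\mathbf e(\omega_{k+1})$. So $\|\sigma_k\|^2\le\ell^3+a_0^2\le\ell^4/2\le10S/\ell$.

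Put $A_s=\{\omega_k,\dots,\omega_{k-s+1}\}$, and write $w(A)$ for the sum of the coordinates of $w$ indexed by $A$. For every vector $w$,
$$\langle\sigma_k,w\rangle=\sum_{s=1}^\ell w(A_s)-a_0\,w(\{\omega_{k+1}\}).$$

For (a), note that $w_k(\{\omega_{k+1}\})=0\le w_j(\{\omega_{k+1}\})$, and that
$$w_j(A_s)\le a_0+\dots+a_{s-1}=w_k(A_s).$$
Equality for every $s$ would force $w_j=w_k$. All quantities are integers, so (a) follows.

In (b), both $w_j$ and $w_{k+1}$ have the entry $a_0$ at $\omega_{k+1}\notin A_\ell$. Hence $w_j(A_s)\le a_1+\dots+a_s=w_{k+1}(A_s)$, and we conclude in the same way.

Finally, $\langle\sigma_k,w_k-w_j\rangle\ge0$ by (a), and this is equivalent to (c). □

### 4.2 Stacking the memories

Define
$$\ell_0=2^{10},\qquad \ell_{2i+1}=\ell_{2i}^6,\qquad \ell_{2i+2}=2^{\ell_{2i}/2}.$$
Since $2^{\ell/2}\ge\ell^{36}$ for $\ell\ge2^{10}$, and $\ell_{2i+1}\ge6\ell_{2i}$, we have
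$$\ell_{r+1}\ge\ell_r^6\quad(r\ge0),\qquad \ell_{r+1}\le2^{\ell_{r-1}/2}\quad(r\ge1).\tag{8}$$

Fix an integer $t\ge1$, and put $h=2t-1$, $N=\ell_{2t}$ and $q=2^{61}$. The inequality $\ell_{2i+2}/4\ge2^{\ell_{2i}/4}$ gives $N\ge\mathrm{tow}_t(1)$. Also $\ell_h=(2\log N)^6$.

Take a word $(b_k)$ from Lemma 3, indexed by $-2\ell_h\le k\le N$. Define the *color*
$$\chi_k=(k\bmod q,\ b_k),$$
and call its first component the *phase*. There are $2^{62}$ colors, and they will be the fibers of our instance.

**Lemma 5** *There are $\eta\in(0,1)$, a dimension $D=O((\log N)^{85})$ and vectors $y_k,g_k\in\mathbb R^D$, $0\le k\le N$, with the following properties for $0\le k<N$ and $0\le j\le N$.*

*(i) $\|y_j\|\le13t$, $\ \|y_k-y_{k+1}\|\le1$, and $\|g_k\|^2\le1/6$.*

*(ii) $\langle g_k,y_k-y_j\rangle$ is positive if $j\ne k$, and is at least $1$ if $|j-k|\ge q-1$.*

*(iii) $\langle y_k-y_{k+1},y_k-y_j\rangle\ge\eta$ if $j\ne k$.*

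*(iv) $\langle y_k-y_{k+1},y_{k+1}-y_j\rangle\ge0$ if $\chi_j=\chi_{k+1}$.*

*Proof* *The layers.* Define symbols
$$\omega^0_k=\chi_k,\qquad \omega_k^r=(b_{k-\ell_{r-1}+1},\dots,b_k)\quad(1\le r\le h).$$
By Lemma 3 and (8),
$$\omega^r_k\ne\omega^r_j\quad\text{if } r\ge1\text{ and }0<|k-j|\le2\ell_{r+1}.\tag{9}$$
As $q>\ell_0$, each sequence $(\omega_k^r)_k$, $0\le r\le h$, has memory vectors $w^r_k$ of length $\ell_r$. Let $S_r$ be their squared norm. We record two facts.

- For $r<h$, the vector $w_k^r$ determines the last $\ell_r$ bits, and hence the symbol $\omega_k^{r+1}$.
- By (9), the vectors $w^h_0,\dots,w^h_N$ are distinct.

Put $\rho_r^2=40\min\{2^r,h\}$ and $\mu=\ell_h^{-5}$. Form the direct sums
$$\bar y_k=\bigoplus_{r=0}^h\frac{\rho_r\,w^r_k}{\sqrt{S_r}},\qquad \bar g_k=\frac54\bigoplus_{r=0}^h\frac{w^r_k}{\rho_r\sqrt{S_r}} .$$
We first prove (i)–(iv) for these vectors, with room to spare.

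*Property (i).* By Lemma 4, layer $r$ contributes at most $\theta_r:=10\rho_r^2/\ell_r$ to $\|\bar y_k-\bar y_{k+1}\|^2$. By (8),
$$\theta_{r+1}\le20\rho_r^2/\ell_r^6\le\theta_r/2.\tag{10}$$
Moreover, $\theta_0=400/1024$ and $\sum_r\rho_r^{-2}\le1/10$. Therefore
$$\|\bar y_j\|^2\le160t^2,\qquad\|\bar y_k-\bar y_{k+1}\|^2\le4/5,\qquad\|\bar g_k\|^2\le5/32.$$

*Property (ii).* We have
$$\langle\bar g_k,\bar y_k-\bar y_j\rangle=\frac58\sum_{r=0}^h\frac{\|w_k^r-w_j^r\|^2}{S_r}.$$
For $j\ne k$, layer $h$ contributes at least $\mu/2$. If $|j-k|\ge q-1\ge\ell_1$, choose $r\in\{1,\dots,h\}$ with $\ell_r\le|j-k|\le\ell_{r+1}$. By (9), the vectors $w^r_k$ and $w^r_j$ have disjoint supports, so layer $r$ contributes $5/4$.

*Property (iii).* By Lemma 4(a), every layer contributes a nonnegative amount to $\langle\bar y_k-\bar y_{k+1},\bar y_k-\bar y_j\rangle$. For $j\ne k$, layer $h$ contributes at least $\mu$.

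*Property (iv).* Let $\chi_j=\chi_{k+1}$ and $j\ne k+1$. Let $r$ be the first layer with $w_j^r\ne w^r_{k+1}$. Then $\omega_j^r=\omega^r_{k+1}$: for $r=0$ this is the hypothesis, and for $r>0$ it follows from $w_j^{r-1}=w_{k+1}^{r-1}$.

The layers below $r$ contribute nothing to $\langle\bar y_k-\bar y_{k+1},\bar y_{k+1}-\bar y_j\rangle$. Apply Lemma 4(b) to layer $r$ and Lemma 4(c) to the layers above it. With (10), this gives
$$\langle\bar y_k-\bar y_{k+1},\bar y_{k+1}-\bar y_j\rangle\ge\frac{\rho_r^2}{\ell_r^5}-\sum_{s>r}\theta_s\ge\frac{\rho_r^2}{\ell_r^5}\Big(1-\frac{40}{\ell_r}\Big)\ge\mu .$$

*Reducing the dimension.* We use the Johnson–Lindenstrauss lemma [8] in the following form. Given $M\ge2$ vectors of squared norm at most $B$, and $\tau\in(0,1)$, there is a linear map into dimension $O(\tau^{-2}\log M)$ that changes each of their inner products by at most $\tau B$.

Apply it to all the $\bar y_k$ and $\bar g_k$, with $B=\ell_h$ and $\tau=\ell_h^{-7}$, and call the images $y_k$ and $g_k$. The dimension is $O(\ell_h^{14}\log N)=O((\log N)^{85})$. Every quantity estimated above changes by at most $4\ell_h^{-6}\le\mu/4$. So (i)–(iv) hold with $\eta=\mu/2$, the case $j=k+1$ of (iv) being trivial. □

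### 4.3 The optimization problem

**Theorem 3** *For every $\gamma\in(0,1)$ and every integer $t\ge1$, there are an instance of (1) and an initialization with the following properties.*

1. *The only integer variables are $62$ binary ones. The set $P$ is the product of a polytope independent of $t$ and a Euclidean ball. The functions $f$ and $c$ are piecewise affine.*
2. *The tolerance is $\delta=1/2$, and $\kappa\le64t$.*
3. *The first cycle of Algorithm 1 with the current iterate rule has length at least $N$, where $N\ge\mathrm{tow}_t(1)$ and $n=O((\log N)^{85})$.*

*In these $N$ iterations, all subgradients and all nearest points are unique.*

*Proof* *The set $X$.* Write the variable as $x=(z,8u,8v,8y)$, with $z\in\mathbb R^{62}$, $u\in\mathbb R^q$, $v\in\mathbb R^{2q}$ and $y\in\mathbb R^D$. Only $z$ is required to be integer. Fix a bijection $\chi\mapsto z(\chi)$ from the colors onto $\{0,1\}^{62}$. For a color $\chi$ of phase $\phi$, put
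$$u(\chi)=\mathbf e(\phi)+\mathbf e(\phi+1),\qquad v(\chi)=\mathbf e(\chi),$$
with phases taken modulo $q$. Let
$$P=\mathrm{conv}\{(z(\chi),8u(\chi),8v(\chi)):\chi\text{ a color}\}\times\{8y:\|y\|\le13t\}.$$
The points $z(\chi)$ are the vertices of the cube. Hence $X$ has one fiber for each color $\chi$, on which $u=u(\chi)$ and $v=v(\chi)$. It lies in a ball of radius $R=106t$. The intended iterates are
$$x^k=(z(\chi_k),8u(\chi_k),8v(\chi_k),8y_k),\qquad0\le k\le N.$$

*The functions.* For $0\le k<N$, let $F_k$ consist of five colors: the four with phase $k-1$ or $k$, and the color $(k+1\bmod q,\ 1-b_{k+1})$. Put $s_k=y_k-y_{k+1}$, and define affine functions
$$\alpha_k(x)=1-\sum_{\chi\in F_k}v_\chi+\langle g_k,y_k-y\rangle,$$
$$\beta_k(x)=\langle s_k,y-y_{k+1}\rangle-(\|s_k\|^2-\eta)(1-v_{\chi_{k+1}}).$$
Set
$$f(x)=\max\Big\{0,\ \max_k\big[1-(1-\gamma)\alpha_k(x)\big]\Big\},\qquad c(x)=(1-\gamma)\max_k\beta_k(x).$$
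By Lemma 5(i) and (iii), $\eta\le\|s_k\|^2\le1$. All affine pieces therefore have gradients with respect to $x$ of norm at most
$$(1-\gamma)\sqrt{5+1/6}\,/8\le\Lambda:=0.3(1-\gamma).$$
With $\delta=1/2$, this gives $\kappa\le64t$.

*The oracle.* We claim that
$$\alpha_k(x^k)=0,\qquad\alpha_k(x^j)>0\ \ (j<k),\qquad\alpha_k(x^j)\ge1\ \ (j>k),\tag{11}$$
$$\beta_k(x^k)=\eta,\qquad\beta_k(x^j)\le0\ \ (j\ne k).\tag{12}$$
The equalities are immediate. The inequalities in (11) follow from Lemma 5(ii), because $j>k$ and $\chi_j\in F_k$ imply $j-k\ge q-1$. For (12), use Lemma 5(iv) if $\chi_j=\chi_{k+1}$. Otherwise $\beta_k(x^j)=\eta-\langle s_k,y_k-y_j\rangle$, and Lemma 5(iii) applies.

Thus, for $k<N$, the $k$-th piece is the only active one at $x^k$, in both $f$ and $c$. Moreover, $f(x^k)=1$ and $c(x^k)\le1$. The point $x^N$ is feasible, so $0\le f_{\min}\le f(x^N)\le\gamma$.

*The run.* Start at $x^0$ with $f_{\rm low}=0$. Suppose that $x^0,\dots,x^k$ have been generated, with $k<N$. Then $\mathtt O_0=\dots=\mathtt O_k=1$, so the tests in Steps 1 and 2 fail, and
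$$\mathbb X^k=\{x\in X:\ \alpha_j(x)\ge1,\ \beta_j(x)\le0\ \text{ for }j\le k\}.$$
By (11) and (12), this set contains $x^{k+1}$. Furthermore,
$$\|x^{k+1}-x^k\|^2\le62+64\,(2+2+1)=382.$$
Let $x\in\mathbb X^k$ have color $\chi$. There are three cases.

- If $\chi\in F_k$, then $\alpha_k(x)\ge1$ reads $\langle g_k,y_k-y\rangle\ge1$. So $\|y-y_k\|^2\ge6$, and $\|x-x^k\|^2\ge384$.
- If $\chi\notin F_k$ and $\chi\ne\chi_{k+1}$, the phase of $\chi$ differs from $k-1$, $k$ and $k+1$. The coordinates $u$ and $v$ alone give $\|x-x^k\|^2\ge64\,(4+2)=384$.
- If $\chi=\chi_{k+1}$, then $\beta_k(x)\le0$ reads $\langle y_k-y_{k+1},y-y_{k+1}\rangle\le0$. Hence $\|x-x^k\|^2\ge\|x^{k+1}-x^k\|^2+\|x-x^{k+1}\|^2$.

So $x^{k+1}$ is the unique point of $\mathbb X^k$ nearest to $x^k$. By induction, the first cycle generates $x^1,\dots,x^N$. Finally, $n=62+3q+D=O((\log N)^{85})$. □

**Remark 2** On the same instances, Proposition 1 and Remark 1 show that the incumbent iterate rule stops after $O(t^2)$ oracle calls. The constant depends on $\gamma$ and includes the factor $m=2^{62}$. Theorem 3 also shows that the current iterate rule has no bound polynomial in $n$ and $\kappa$, even when the number of binary variables is fixed at 62. □

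## 5 Concluding remarks

Let $N(\kappa,m)$ be the greatest length of a cycle under the Euclidean current iterate rule, over all dimensions and all instances with at most $m$ fibers and parameter at most $\kappa$. Let $\log^*N$ be the number of times the logarithm must be applied to $N$ to reach a value at most 1. Theorems 2 and 3 give
$$\log^*N(\kappa,m)=\Theta(\kappa)\qquad(\kappa\to\infty)$$
for every fixed $m\ge2^{62}$, whereas $N(\kappa,2)$ is polynomially bounded. For worst-case guarantees, the stability center should therefore be held fixed during a cycle.

The results have three limitations. First, we have not optimized the number 62. The least $m$ for which the tower height is linear in $\kappa$ lies between $3$ and $2^{62}$, and we do not know whether two binary variables suffice. Second, our instances make $\kappa$ large by increasing $R$ at a fixed tolerance, so they do not give a tower in $1/\delta$ for a fixed set $X$. Third, we have not analyzed the $\ell_1$ and $\ell_\infty$ stability functions used in the experiments of [13]. Baes et al. [2] take a different route to mixed-integer first-order methods, through a stronger oracle, and our lower bound does not concern that model.

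## References

1. A. Basu, H. Jiang, P. Kerger, and M. Molinaro, *Information complexity of mixed-integer convex optimization*, arXiv:2308.11153, 2023.
2. M. Baes, T. Oertel, C. Wagner, and R. Weismantel, *Mirror-descent methods in mixed-integer convex optimization*, arXiv:1209.0686, 2012.
3. J. Beck, *An application of Lovász local lemma: there exists an infinite 01-sequence containing no near identical intervals*, in Finite and Infinite Sets, Colloq. Math. Soc. János Bolyai 37, 1984, pp. 103–107.
4. A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program., 102 (2005), pp. 407–456.
5. D. E. Bernal, Z. Peng, J. Kronqvist, and I. E. Grossmann, *Alternative regularizations for outer-approximation algorithms for convex MINLP*, J. Global Optim., 84 (2022), pp. 807–842.
6. W. Cheney and A. A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc., 10 (1959), pp. 448–450.
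7. W. T. Gowers, *Lower bounds of tower type for Szemerédi's uniformity lemma*, Geom. Funct. Anal., 7 (1997), pp. 322–337.
8. W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math., 26 (1984), pp. 189–206.
9. K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Program., 69 (1995), pp. 89–109.
10. E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math., 219 (2017), pp. 271–286.
11. J. Kronqvist, D. E. Bernal, and I. E. Grossmann, *Using regularization and second order information in outer approximation for convex MINLP*, Math. Program., 180 (2020), pp. 285–310.
12. C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995), pp. 111–147.
13. W. de Oliveira, *Regularized optimization methods for convex MINLP problems*, research report, October 24, 2014.
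14. M. Rosenfeld, *Another approach to non-repetitive colorings of graphs of bounded degree*, Electron. J. Combin., 27 (2020), P3.43.
15. W. van Ackooij, A. Frangioni, and W. de Oliveira, *Inexact stabilized Benders' decomposition approaches with application to chance-constrained problems with finite support*, Comput. Optim. Appl., 65 (2016), pp. 637–669.
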